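# SHARP EXPONENTS FOR THE GAIN OVER OBSERVED FREQUENCIES IN TWO CLASSES OF WEIGHTED POISSON MODELS

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how far the mean integrated squared error of the observed frequencies can be reduced when a Poisson weight function is a moment sequence (a Poisson mixture) or the reciprocal of one (an underdispersed law). The three-point triangular kernel estimator with Poisson start and non-random bandwidth reduces it by at most $O(n^{-2})$. When the moments come from a measure with compact support $E\subset[0,\infty)$ of positive capacity, the best reduction that can be guaranteed on a neighbourhood is $n^{-2}\exp\{(\kappa+o(1))\log n/\log\log n\}$. Here $\kappa$ is twice the Green function of $E$ at the point $-\max E$. For Poisson mixtures whose mixing density is comparable to that of a negative binomial law with dispersion index $I$, the best reduction is $n^{\gamma-2+o(1)}$, where $\gamma=2\operatorname{artanh}(1/(2\sqrt I))/\operatorname{artanh}(1/\sqrt I)$. One explicit estimator, built from a Hankel matrix of the counts, attains all these exponents. It needs to know only whether the weight or its reciprocal is a moment sequence.

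*Key words:* count data; deficiency; Green function; Hankel matrix; minimax lower bound; Poisson mixture; weighted Poisson distribution.

## 1. Introduction

Counts recorded in biology are often more variable, or less variable, than a Poisson law allows. For their data on the spiraling whitefly, Senga Kiessé & Mizère (2013) write the probability mass function (p.m.f.) as a weighted Poisson distribution (WPD),

$$f(x)=p(x;\mu)\,\omega(x),\qquad x\in\mathbb N=\{0,1,\dots\},$$

where $p(\cdot\,;\mu)$ is the Poisson p.m.f. with mean $\mu$. They either specify the weight, using the function $1+x/(\lambda+1)$, or estimate it by the discrete kernel method of Kokonendji *et al.* (2009). Their theorems give almost sure consistency and asymptotic normality of the kernel estimator. The observed frequencies have both properties too, so one may ask how much accuracy a structured weight can really provide.

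Let $N_x$ be the number of occurrences of $x$ among $n\ge2$ independent observations from $f$, and put $\bar f_n(x)=N_x/n$. The mean integrated squared error (MISE) of $\bar f_n$ is $(1-\|f\|_2^2)/n$. We define the *gain* of an estimator $\widehat f$ by

$$S_n(\widehat f,f)=n^2\big\{\mathrm E\|\bar f_n-f\|_2^2-\mathrm E\|\widehat f-f\|_2^2\big\}.$$

When $S_n$ is large but $o(n)$, the frequencies need about $S_n/(1-\|f\|_2^2)$ extra observations to match $\widehat f$. This is their deficiency in the sense of Hodges & Lehmann (1970).

We consider weights that are moment sequences, which give the Poisson mixtures, and their reciprocals, which include $1+x/(\lambda+1)$. For Poisson mixtures with a sufficiently rich mixing law, the frequencies are efficient to first order (Tierney & Lambert 1984). Under conditions on the mixing law, the nonparametric maximum likelihood estimator (NPMLE) has the same normal limits as they do (Lambert & Tierney 1984). More recently, Balabdaoui *et al.* (2025) obtained the rate $n^{-1/2}$ in $\ell_2$ for estimators derived from the NPMLE, and found that the NPMLE performs best in simulations. Han *et al.* (2026) give local Hellinger rates up to logarithmic factors. These results do not determine how large the gain can be. Second-order minimax theory treats that question for constrained normal and Poisson means in fixed dimension (Levit 1980; Bickel 1981; Johnstone & MacGibbon 1992). We know of no earlier answer for nonparametric Poisson mixtures.

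We determine the exact exponent of the optimal gain for every compactly supported measure not concentrated at zero, and for mixing densities comparable to a gamma density. In both cases the optimal gain exceeds every power of $\log n$. By contrast, the three-point kernel estimator with a non-random bandwidth has a gain bounded above.

Section 2 gives the models, the estimators and the theorems. Section 3 evaluates the exponents for familiar laws, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

## 2. Weighted Poisson models and semiparametric estimators

### 2.1. Weights built from moments

Let $G$ be a finite positive measure on $[0,\infty)$, not concentrated at zero, and let $s\in\{1,-1\}$. Put

$$m_G(x)=\int t^x\,dG(t),\qquad f_G(x)=\frac{m_G(x)^s}{Z_G\,x!},\tag{1}$$

where $Z_G$ is the normalizing constant. For $s=1$, this is the Poisson mixture with mixing law proportional to $e^t\,dG(t)$. For $s=-1$, it is the dual WPD, whose weight is log-concave. Unless $G$ is a point mass, the first law is overdispersed and the second is underdispersed (Kokonendji *et al.* 2008).

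We assume one of the following hypotheses.

**H1** $s=\pm1$, and $G$ has compact support $E$ with $b=\max E>0$.

**H2** $s=1$, and $G$ has a density bounded between two positive constants with respect to the gamma law $\Gamma_{r,\theta}$ with shape $r>0$ and scale $\theta\in(0,1)$.

For a signed measure $\sigma$ on $E$, let $\|\sigma\|$ be its total variation norm under H1. Under H2, take $\sigma\ll\Gamma_{r,\theta}$ and let $\|\sigma\|=\|d\sigma/d\Gamma_{r,\theta}\|_\infty$. For $0<\eta\le1$, define the neighbourhood

$$\mathcal U(G,\eta)=\{G+\sigma:\ \sigma\ge0,\ \|\sigma\|\le\eta\}.$$

Multiplying $G$ by a constant does not change $f_G$. Thus $\mathcal U$ describes small contaminations on the same support under H1, and small relative changes of the mixing density under H2. The largest gain that can be guaranteed on it is

$$S_n^*=\sup_{\widehat f}\ \inf_{G'\in\,\mathcal U(G,\eta)}S_n(\widehat f,f_{G'}).$$

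The supremum is over all estimators, including those that use $s$, $G$ and $\eta$.

### 2.2. Semiparametric estimation

#### 2.2.1. Estimators

*The triangular kernel estimator.* In their applications, Senga Kiessé & Mizère use the triangular kernel on $\{x-1,x,x+1\}$. Their estimator is then

$$\widehat f_{n,h}=\bar f_n+\frac{2^h-1}{3\cdot2^h-2}\,T(\bar f_n),\qquad T(f)(x)=\frac{\mu_f}{x}f(x-1)+\frac{x+1}{\mu_f}f(x+1)-2f(x).$$

Here $\mu_f$ is the mean of $f$. The first term of $T$ is absent at $x=0$, and the second is absent when $\mu_f=0$. A routine calculation gives our benchmark.

**Proposition 1.** *If $f$ has positive mean and finite variance, then $\sup_{h>0}S_n(\widehat f_{n,h},f)=O(1)$.*

*The Hankel estimator.* Put $L=\lceil\log^2n\rceil$. Let $k$ be the largest integer in $\{0,\dots,L-1\}$ such that $N_x\ge L^2$ for all $x\le2k$. For $x\le 2k$ and $0\le i,j\le k$, set

$$u_x=(x!\,N_x)^s,\qquad D=L^2\operatorname{diag}\big(u_{2i}/\sqrt{N_{2i}}\big),\qquad M=(u_{i+j})+D.$$

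Define

$$\widetilde f_n(x)=\frac{N_x+c_x}{n},\qquad c_x=\frac sL\,u_x\sum_{i+j=x}(M^{-1})_{ij},\tag{2}$$

with $c_x=0$ for $x>2k$. As a safeguard, all the $c_x$ are set to zero if $k$ does not exist, if $M$ is not positive definite, or if (2) gives $|c_x|>\sqrt{N_x}/L$ for some $x$.

The Hankel matrix of a moment sequence is positive semidefinite; see Lindsay (1989) for its use in mixture problems. The correction (2) moves the counts in a direction that increases a regularized Hankel determinant. It is modelled on the matrix shrinkage of Efron & Morris (1972) and the superharmonic construction of Stein (1981).

**Remark 1.** The safeguard gives $\widetilde f_n\ge0$ and $\|\widetilde f_n-\bar f_n\|_2\le1/(L\sqrt n)$. Hence, for every count distribution, $\widetilde f_n$ is almost surely consistent and has the same normal limits and first-order MISE as $\bar f_n$. Like the kernel estimator, it need not sum exactly to one.

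#### 2.2.2. Asymptotic properties

Write

$$\widetilde S_n=\inf_{G'\in\,\mathcal U(G,\eta)}S_n(\widetilde f_n,f_{G'}),$$

so that $\widetilde S_n\le S_n^*$. Let $g_E$ be the Green function of $\overline{\mathbb C}\setminus E$ with pole at infinity. Set $g_E=\infty$ when $E$ has zero logarithmic capacity.

**Theorem 1.** *Under H1, for every fixed $\eta\in(0,1]$ and with $\ell_n=\log n/\log\log n$,*

$$\lim_{n\to\infty}\frac{\log\widetilde S_n}{\ell_n}=\lim_{n\to\infty}\frac{\log S_n^*}{\ell_n}=\kappa,\qquad\text{where }\kappa=2g_E(-b).$$

**Theorem 2.** *Under H2, for every fixed $\eta\in(0,1]$ and with $v=\sqrt{1-\theta}$,*

$$\lim_{n\to\infty}\frac{\log\widetilde S_n}{\log n}=\lim_{n\to\infty}\frac{\log S_n^*}{\log n}=\gamma,\qquad\text{where }\gamma=\frac{2\operatorname{artanh}(v/2)}{\operatorname{artanh}v}\in(0,1).$$

The upper bounds on $S_n^*$ are lower bounds on the MISE of every estimator. They also hold, along subsequences, at distributions that do not change with $n$.

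**Corollary 1.** *Assume H1 or H2, and let $(\widehat f_n)$ be any sequence of estimators. For all $G'$ in a residual, hence dense, subset of $(\mathcal U(G,\eta),\|\cdot\|)$,*

$$\liminf_{n\to\infty}\frac{\log\max\{1,S_n(\widehat f_n,f_{G'})\}}{\ell_n}\le\kappa\quad\text{under H1}.$$

*Under H2 the same holds with $\log n$ and $\gamma$ in place of $\ell_n$ and $\kappa$.*

## 3. Applications

*The linear weight.* Take $s=-1$ and $dG=t^\lambda\,dt$ on $[0,1/\mu]$, with $\lambda\geq0$. Then

$$f_G(x)\propto\Big(1+\frac{x}{\lambda+1}\Big)p(x;\mu),$$

which is the model $WPD_3$ of Senga Kiessé & Mizère with zero translation. Since $g_{[0,b]}(-b)=\operatorname{arcosh}3$, Theorem 1 gives

$$S_n^*=(1+\sqrt2)^{(4+o(1))\log n/\log\log n}$$

for all $\mu$ and $\lambda$. So the bounded gain of Proposition 1 can be raised above every power of $\log n$. However, no estimator can guarantee a positive power of $n$ on a neighbourhood of this law.

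*Other bounded supports.* For either sign $s$ and $E=[a,b]$ with $0\le a<b$,

$$\kappa=2\operatorname{arcosh}\frac{3b+a}{b-a}.$$

The Green function increases as $E$ shrinks. Hence $\widetilde f_n$ has exponent at least $4\log(1+\sqrt2)\approx3.525$ at every law satisfying H1. The exponent $\kappa$ is infinite exactly when $E$ has zero capacity.

*Negative binomial laws.* For $s=1$ and $G=\Gamma_{r,\theta}$, the law $f_G$ is negative binomial with Fisher dispersion index $I=1/(1-\theta)$. Thus $v=I^{-1/2}$, and $\gamma$ depends on $I$ alone. The best guaranteed relative reduction of the MISE is $n^{-(1-\gamma)+o(1)}$. Table 1 shows that it vanishes slowly even under moderate overdispersion.

TABLE 1. *Exponent of the optimal gain near a negative binomial law.*

| Dispersion index $I$ | 1.1 | 1.5 | 2 | 5 |
|---|---|---|---|---|
| $\gamma$ | 0.56 | 0.76 | 0.84 | 0.95 |

## 4. Concluding remarks

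The exponent of the optimal gain is fixed by the support of $G$ under H1 and by its tail under H2. The Hankel estimator attains it without knowing either, so adaptation costs nothing at this level of precision.

The theorems identify exponents only, and the terms $o(1)$ may decrease slowly. The thresholds in (2) were chosen to simplify the proof. They switch the correction off for samples as small as the whitefly data, so a practical version would need calibration. We have not determined whether the NPMLE attains the same exponents.

## Appendix A: Proofs

Throughout, $C$ denotes a constant independent of $n$ that may change from line to line. We write $q_i$ for the coefficient of $t^i$ in $q$, and $(r)_i=r(r+1)\cdots(r+i-1)$. Matrix norms are operator norms.

Two lemmas reduce the theorems to extremal problems for polynomials. The first uses a multinomial form of the identity of Hudson (1978).

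**Lemma 1.** *Let $f=f_G$ be as in (1), and put $\nu_x=nf(x)$. Let $q\ne0$ be a real polynomial of degree at most $d<L$, and suppose that $\nu_x\ge2L^2$ for all $x\le2d$. Put*

$$\mathcal R=\frac{\int q(-t)^2\,dG(t)}{\int q(t)^2\,dG(t)+\sum_{i\le d}q_i^2\,m_G(2i)\,\nu_{2i}^{-1/2}}.$$

*There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$,*

$$S_n(\widetilde f_n,f)\ge\frac{\mathcal R^2}{CL^7}-CL^7.$$

**Proof.** *Step 1: a risk identity.* Keep $L$ fixed and regard $c$ as a function of the count vector $N$. Let $e_y$ be the unit vector at $y$, and put $\nabla_yc=c(N)-c(N-e_y)$ when $N_y\ge1$. If $N'$ is the count vector of $n-1$ observations, then $\mathrm E\{N_yc_x(N-e_y)\}=\nu_y\mathrm Ec_x(N')$. It follows that

$$\mathrm E\{(N_x-\nu_x)c_x\}=\mathrm E(N_x\nabla_xc_x)-f(x)\sum_y\mathrm E(N_y\nabla_yc_x).$$

Hence $S_n(\widetilde f_n,f)=\mathrm EU$, where

$$U=-2\sum_xN_x\nabla_xc_x-\sum_xc_x^2+2\sum_xf(x)\sum_yN_y\nabla_yc_x.\tag{3}$$

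The safeguard ensures that $|U|\le Cn^{3/2}$ always.

*Step 2: a good event.* Let $\mathcal G$ be the event that $N_x\ge L^2$ for all $x\le2d$, and that

$$|N_x-\nu_x|\le\sqrt{LN_x}\quad\text{for all }x<2L\text{ with }N_x\ge L^2.$$

A failure of the second requirement at $x$ implies $|N_x-\nu_x|>\{L\max(\nu_x/2,L^2)\}^{1/2}$; consider separately $N_x\ge\nu_x/2$ and $N_x<\nu_x/2$. The Bernstein and Chernoff inequalities give $\Pr(\mathcal G^c)\le CLe^{-L/5}$. Thus $\mathcal G^c$ contributes $o(1)$ to $\mathrm EU$. From now on we work on $\mathcal G$, where $k\ge d$.

Put $\alpha=(n/Z_G)^s$ and $w_x=u_x/\sqrt{N_x}$. Since $\alpha m_G(x)=(x!\,\nu_x)^s$, we have for $x\le2k$

$$|u_x-\alpha m_G(x)|\le2\sqrt L\,w_x,\qquad w_x=\{1+O(L^{-1/2})\}\,\alpha m_G(x)\nu_x^{-1/2}.\tag{4}$$

The sequence $m_G(x)\nu_x^{-1/2}$ is proportional to $m_G(x)^{1-s/2}\sqrt{x!}$, which is log-convex. So $w_{i+j}\le2\sqrt{w_{2i}w_{2j}}$ for large $n$. If $J_x$ is the matrix with entries $\mathbf 1\{i+j=x\}$, this yields

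$$\pm w_xJ_x\preceq2L^{-2}D.$$

Let $H=(\alpha m_G(i+j))_{i,j\le k}$, which is positive semidefinite. Summing over $x\le2k$ and using (4) gives $\pm(M-D-H)\preceq8L^{-1/2}D$. Hence, for large $n$,

$$\tfrac12D\preceq M\preceq H+\tfrac32D.\tag{5}$$

Define $A_x=u_xM^{-1/2}J_xM^{-1/2}$ and $A=\max_{x\le2k}\|A_x\|$. Then

$$\|A_x\|=\sup_{z\ne0}\frac{u_x|z^\top J_xz|}{z^\top Mz}\le\frac{4\sqrt{N_x}}{L^2},\qquad\Big\|\sum_xA_x\Big\|=\big\|\mathrm{Id}-M^{-1/2}DM^{-1/2}\big\|\le1.\tag{6}$$

The matrices have order at most $L$. So $c_x=(s/L)\operatorname{tr}A_x$ satisfies $|c_x|\le\|A_x\|$, and the safeguard is inactive.

*Step 3: removing one observation.* We claim that

$$N_y\nabla_yc_x=-L^{-1}\operatorname{tr}(A_xA_y)+O(L^2A),\qquad x,y\le2k.\tag{7}$$

Suppose first that $N_y>L^2$, so that $k$ is unchanged at $N-e_y$. The number $u_y$ is multiplied by $1-s/N_y+O(N_y^{-2})$, and at most one entry of $D$ changes, by a factor $1+O(1/N_y)$. By (5) and (6), the new matrix is $M^{1/2}(\mathrm{Id}-B)M^{1/2}$, where

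$$B=sA_y/N_y+O(1/N_y),\qquad\|B\|^2=O(1/N_y).$$

It is therefore positive definite, and $(\mathrm{Id}-B)^{-1}=\mathrm{Id}+sA_y/N_y+O(1/N_y)$. Formula (2) at $N-e_y$ equals

$$\{1+O(1/N_y)\}\,\frac sL\operatorname{tr}\{(\mathrm{Id}-B)^{-1}A_x\}.$$

This is at most $2\|A_x\|$ in absolute value, so the safeguard remains inactive. Expanding it proves (7), with error $O(A)$.

Suppose next that $N_y=L^2$. Then either $c(N-e_y)=0$, or $c(N-e_y)$ is computed from a leading principal submatrix of $M$. The supremum in (6) can only decrease on a subspace, so $|c_x(N-e_y)|\le A$. The left side of (7) is thus $O(L^2A)$. Its trace term is $O(A)$, because $\|A_y\|\le4/L$. This proves (7).

If $x>2k$ or $y>2k$, then $N_y\nabla_yc_x=0$.

*Step 4: conclusion.* By (6) and (7), the last term of (3) is $O(L^3A)$. The Cauchy–Schwarz inequality gives $c_x^2\le L^{-1}\operatorname{tr}A_x^2$. Consequently,

$$U\ge\frac1L\sum_x\operatorname{tr}A_x^2-CL^3A\ge\frac{A^2}{2L}-CL^7.$$

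Take $z$ in (6) to be the coefficient vector of $q$. Then $z^\top J_xz=(q^2)_x$, and (4) gives

$$\max_xu_x|(q^2)_x|\ge\frac{\alpha}{4L}\sum_xm_G(x)|(q^2)_x|\ge\frac{\alpha}{4L}\int q(-t)^2\,dG(t).$$

By (4) and (5), $z^\top Mz$ is at most $3\alpha L^2$ times the denominator of $\mathcal R$. So $A\ge\mathcal R/(12L^3)$ on $\mathcal G$, and the lemma follows. □

For the second lemma, put $|q|_\circ=\max_E|q|$ under H1 and $|q|_\circ=\int|q|\,d\Gamma_{r,\theta}$ under H2. The norm $\|\sigma\|$ is dual to $|\cdot|_\circ$. Let

$$\rho(x)=1+|t^x|_\circ/m_G(x).$$

Under H1, $m_G(x)^{1/x}\to b$, so $\rho(x)=e^{o(x)}$. Under H2, $\rho$ is bounded. Every $G'\in\mathcal U(G,\eta)$ satisfies

$$m_G\le m_{G'}\le\rho\,m_G,\qquad f_G/(C\rho)\le f_{G'}\le C\rho f_G.\tag{8}$$

In particular, uniformly over $\mathcal U(G,\eta)$,

$$f_{G'}(x)=e^{O(x+1)}/x!\ \text{ under H1},\qquad f_{G'}(x)\asymp(x+1)^{r-1}\theta^x\ \text{ under H2}.\tag{9}$$

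The next proof uses the cosine prior of Levit (1980) and Bickel (1981). Duality has previously been combined with complex analysis to obtain minimax rates for functionals of Poisson mixtures by Polyanskiy & Wu (2019).

**Lemma 2.** *Assume H1 or H2, and put $\nu_x=nf_G(x)$. Let $d=d_n\to\infty$ be integers with $\sum_{x\ge d}\nu_x\rho(x)^3\le1$. Suppose that $\Lambda=\Lambda_n\ge1$ and that every real polynomial $q$ of degree less than $d$ satisfies*

$$\max_y|q_y|\,m_G(y)\le\Lambda\bigg\{|q|_\circ+\Big(\sum_{x<d}q_x^2\,m_G(x)^2/\nu_x\Big)^{1/2}\bigg\}.\tag{10}$$

*Then $S_n^*\le\Lambda^2e^{o(d)}$.*

**Proof.** Fix $y<d$. Apply the Hahn–Banach theorem in $C(E)\oplus\mathbb R^d$, or in $L^1(\Gamma_{r,\theta})\oplus\mathbb R^d$, with the sum norm appearing in (10). It gives a signed measure $\sigma_y$ and numbers $z_y(x)$ such that

$$q_ym_G(y)=\int q\,d\sigma_y+\sum_{x<d}z_y(x)q_xm_G(x),\qquad\|\sigma_y\|\le\Lambda,\qquad\sum_{x<d}\nu_xz_y(x)^2\le\Lambda^2.$$

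Taking $q=t^x$ gives

$$\frac{1}{m_G(x)}\int t^x\,d\sigma_y=\mathbf 1\{x=y\}-z_y(x).\tag{11}$$

Use (11) to define $z_y(x)$ for $x\ge d$ as well. Then $|z_y(x)|\le\Lambda\rho(x)$ for these $x$.

Let $\tau_0,\dots,\tau_{d-1}$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Denote their joint density by $\psi$. Put

$$\beta=\frac{\eta}{2d\Lambda},\qquad G_\tau=G+\beta\sum_{y<d}(|\sigma_y|+\tau_y\sigma_y)\in\mathcal U(G,\eta).$$

Given $\tau$, draw the sample $\mathbf X$ from $f_{G_\tau}$, and set $W_x=N_x-nf_{G_\tau}(x)$.

For any estimator, $n(\widehat f-f_{G_\tau})$ is the sum of $W$ and a function of $\mathbf X$. Its expected squared norm is therefore at least $\mathrm E\|W-\mathrm E(W\mid\mathbf X)\|_2^2$. Hence

$$S_n^*\le\sum_y\mathrm E\big[\{\mathrm E(W_y\mid\mathbf X)\}^2\big].\tag{12}$$

By (8), the terms with $y\ge d$ have sum at most $C\sum_{y\ge d}\nu_y\rho(y)\le C$.

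Now let $y<d$, and write $\partial_y=\partial/\partial\tau_y$. Put $a(x)=m_{G_\tau}(x)/m_G(x)$, which lies in $[1,\rho(x)]$. Let $l$ be the log-likelihood. Its normalizing constant can be differentiated termwise by (8) and (9), and (11) gives

$$\partial_yl=s\beta\sum_xW_x\,\frac{\mathbf 1\{x=y\}-z_y(x)}{a(x)}.$$

Solving for $W_y$, we obtain

$$W_y=\frac s\beta\,a(y)\,\partial_yl+a(y)\sum_x\frac{W_xz_y(x)}{a(x)}.\tag{13}$$

Since $\psi$ vanishes on the boundary, integration by parts in $\tau_y$ yields

$$\mathrm E\{a(y)\partial_yl\mid\mathbf X\}=-\mathrm E\{\partial_ya(y)+a(y)\partial_y\log\psi\mid\mathbf X\}.$$

Also $|\partial_ya(y)|\le\beta\Lambda\rho(y)\le\rho(y)$. So the conditional expectation of the first term of (13) has $L^2$ norm at most $(1+\pi)\rho(y)/\beta\le\Lambda e^{o(d)}$.

Given $\tau$, the second term of (13) is a centred sum of $n$ independent variables. Its second moment is at most

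$$C\rho(y)^2\sum_x\nu_x\rho(x)z_y(x)^2\le C\rho(y)^2\Lambda^2\Big\{\max_{x<d}\rho(x)+1\Big\}\le\Lambda^2e^{o(d)}.$$

Both bounds are uniform in $y<d$. Summing them in (12) completes the proof. □

**Proof of Theorem 1.** We use the following classical facts (Ransford 1995, chapters 3–5). For $\delta>0$, the set $E_\delta=\{t\in[0,b]:\operatorname{dist}(t,E)\le\delta\}$ is a finite union of nondegenerate intervals. Its Green function has the form

$$g_\delta(z)=V+\int\log|z-t|\,d\xi(t),\tag{14}$$

where $V$ is a constant and $\xi$ is a probability measure on $E_\delta$. The right side vanishes on $E_\delta$. As $\delta\downarrow0$, $g_\delta(-b)$ increases to $g_E(-b)$. Finally, the Bernstein–Walsh inequality states that $|q(z)|\le e^{dg_\delta(z)}\max_{E_\delta}|q|$ for polynomials of degree at most $d$.

Fix $\varepsilon\in(0,1)$.

*Upper bound on $S_n^*$.* We may assume $\kappa<\infty$. By (14), the maximum of $g_\delta$ on $|z|=b$ is attained at $-b$. Combine Cauchy's estimate with the Bernstein–Walsh inequality, and let $\delta\downarrow0$ with $q$ fixed. For $q$ of degree less than $d$, this gives

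$$|q_y|\,b^y\le e^{d\kappa/2}\max_E|q|.$$

Since $m_G(y)\le Cb^y$, condition (10) holds with $\Lambda=Ce^{d\kappa/2}$. Take $d=\lceil(1+\varepsilon)\ell_n\rceil$. By (9), $\sum_{x\ge d}\nu_x\rho(x)^3=n^{-\varepsilon+o(1)}$. Lemma 2 now gives

$$\limsup_{n\to\infty}\frac{\log S_n^*}{\ell_n}\le(1+\varepsilon)\kappa.$$

*Lower bound on $\widetilde S_n$.* Fix $\delta$ and take $d=\lfloor(1-\varepsilon)\ell_n/2\rfloor$. Choose points $t_1,\dots,t_d\in E_\delta$ whose empirical measures converge weakly to $\xi$, and put

$$q(t)=e^{dV}\prod_{i=1}^d(t-t_i).$$

Then $d^{-1}\log|q(-b)|\to g_\delta(-b)>0$. Also $\max_E|q|\le e^{o(d)}$. Indeed, along any subsequence on which the maximizing points $z_d$ converge to some $z\in E$, truncating the logarithm from below shows that $\limsup d^{-1}\log|q(z_d)|\le g_\delta(z)=0$.

The zeros of $q$ are nonnegative. Hence $\sum_i|q_i|b^i=|q(-b)|$, and $|q(-t)|\ge(t/b)^d|q(-b)|$ for $0\le t\le b$. Uniformly in $G'\in\mathcal U(G,\eta)$, it follows that

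$$\int q(-t)^2\,dG'\ge q(-b)^2\,\frac{m_G(2d)}{b^{2d}}=e^{2d\{g_\delta(-b)+o(1)\}},\qquad\int q^2\,dG'\le e^{o(d)}.$$

By (9), $nf_{G'}(x)\ge n^{\varepsilon+o(1)}$ for $x\le2d$. So Lemma 1 applies to $G'$, and the sum in the denominator of $\mathcal R$ is at most $q(-b)^2n^{-\varepsilon/2+o(1)}=o(1)$. Since $\log L=o(\ell_n)$, we obtain

$$\liminf_{n\to\infty}\frac{\log\widetilde S_n}{\ell_n}\ge2(1-\varepsilon)g_\delta(-b).$$

Let $\varepsilon$ and $\delta$ tend to zero, and recall that $\widetilde S_n\le S_n^*$. □

**Proof of Theorem 2.** Put

$$R=\theta^{-1/2}=(1-v^2)^{-1/2},\qquad\phi(w)=\frac{1-(1+v)w}{1-(1-v)w},\qquad\Phi=\Big(\frac{1+v}{1-v}\Big)^{1/2}.$$

Direct calculation gives the following facts.

- On the circle $\mathcal C=\{|w-\tfrac12|=\tfrac12\}$ we have $|\phi|=1$, and $\operatorname{Re}(1/w)=1$ when $w\neq0$.
- On $|w|=R$ we have $|\phi|=\Phi$.
- The function $\phi$ has no zero or pole between these two circles.
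- On $|w|=1$ the maximum of $|\phi|$ is $\phi(-1)=(2+v)/(2-v)=\Phi^\gamma$.

*Upper bound on $S_n^*$.* Take $d=\lceil\log n/\log R\rceil$. By (9), the tail condition of Lemma 2 holds for large $n$. Let $q$ have degree less than $d$, scaled so that the expression in braces in (10) equals one. Put

$$P(w)=\sum_xq_x(r)_x\theta^xw^x.$$

By H2, the coefficients of $P$ are comparable to $q_xm_G(x)$. For $w\in\mathcal C\setminus\{0\}$,

$$|w|^r|P(w)|=\Big|\int q(t)\,e^{(1-1/w)t/\theta}\,d\Gamma_{r,\theta}(t)\Big|\le1.$$

On $|w|=R$, the Cauchy–Schwarz inequality and (9) give

$$|w|^r|P(w)|\le C\Big(\sum_{x<d}\nu_xR^{2x}\Big)^{1/2}=n^{1/2+o(1)}.$$

The function $\log(|w|^r|P(w)|)$ is subharmonic. By the maximum principle, between the two circles it is at most

$$\{\tfrac12+o(1)\}\log n\cdot\frac{\log|\phi(w)|}{\log\Phi}.$$

The unit circle lies in the closure of this region, so $|P|\le n^{\gamma/2+o(1)}$ there, uniformly in $q$. By Cauchy's estimate, (10) holds with $\Lambda=n^{\gamma/2+o(1)}$. Lemma 2 gives $S_n^*\le n^{\gamma+o(1)}$.

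*Lower bound on $\widetilde S_n$.* Fix $\varepsilon\in(0,1)$ and put

$$d=\Big\lfloor\frac{(1-\varepsilon)\log n}{4\log R}\Big\rfloor,\qquad j=\Big\lfloor\frac{d\log R}{\log\Phi}\Big\rfloor.$$

Let $\|\cdot\|_\Gamma$ be the norm of $L^2(\Gamma_{r,1})$. The Laguerre polynomial $\mathcal L_j$ of degree $j$ and parameter $r-1$ satisfies the standard identities

$$\|\mathcal L_j\|_\Gamma^2=\frac{(r)_j}{j!},\qquad\int\mathcal L_j(vt)\,e^{(1-z)t}\,d\Gamma_{r,1}(t)=\frac{(r)_j}{j!}\,\frac{(z-v)^j}{z^{j+r}}\quad(z>0).$$

Let $F(t)=e^{(1-v)t/2}\mathcal L_j(vt)=\sum_iF_it^i$. The first identity gives $\|F\|_\Gamma^2=v^{-r}(r)_j/j!=n^{o(1)}$. Apply the second with $z=1/(2w)-(1-v)/2$ for small $w>0$. Termwise integration gives

$$Q(w):=\sum_iF_i(r)_i(2w)^i=\frac{(r)_j}{j!}\{1-(1-v)w\}^{-r}\phi(w)^j.$$

The right side is analytic for $|w|<1/(1-v)$, and $R<1/(1-v)$. We use Cauchy's estimate on $|w|=R$, together with $\Phi^j\le R^d$ and $(r)_{2i}\le C(i+1)4^i(r)_i^2$. This yields, uniformly in $i\ge0$,

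$$\|F_it^i\|_\Gamma=|F_i|\sqrt{(r)_{2i}}\le n^{o(1)}(i+1)R^{d-i}.\tag{15}$$

Thus the series for $F(t)$ and $F(-t)$ converge in $L^2(\Gamma_{r,1})$. Their tails beyond degree $d$ have norm at most $n^{o(1)}$.

Fix $w\in(0,1)$. The function $e^{t-t/(2w)}$ belongs to $L^2(\Gamma_{r,1})$, and its inner product with $F(-t)$ is $(2w)^rQ(-w)$. So $\|F(-\,\cdot)\|_\Gamma\ge n^{-o(1)}\phi(-w)^j$, which grows like a positive power of $n$.

Now take $q(t)=\sum_{i\le d}F_i(t/\theta)^i$. Uniformly in $G'\in\mathcal U(G,\eta)$, we have shown that

$$\int q^2\,dG'\le n^{o(1)},\qquad\int q(-t)^2\,dG'\ge n^{-o(1)}\phi(-w)^{2j}.$$

By (9), $nf_{G'}(x)=n^{1+o(1)}R^{-2x}\ge n^{\varepsilon+o(1)}$ for $x\le2d$, so Lemma 1 applies. By (15), the sum in the denominator of $\mathcal R$ is at most

$$n^{o(1)}\sum_{i\le d}R^{2d-2i}\,n^{-1/2}R^{2i}=n^{-\varepsilon/2+o(1)}.$$

Hence $\widetilde S_n\ge n^{-o(1)}\phi(-w)^{4j}$, and

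$$\liminf_{n\to\infty}\frac{\log\widetilde S_n}{\log n}\ge(1-\varepsilon)\frac{\log\phi(-w)}{\log\Phi}.$$

Letting $\varepsilon\downarrow0$ and $w\uparrow1$ gives $\gamma$. □

**Proof of Corollary 1.** Consider H1 with $\kappa<\infty$; the proof under H2 is the same. The space $\mathcal U(G,\eta)$ is complete, and $G'\mapsto f_{G'}$ is continuous into $\ell_1$ by (8) and dominated convergence. By Fatou's lemma, $G'\mapsto S_n(\widehat f_n,f_{G'})$ is upper semicontinuous. So the sets

$$\mathcal F_{i,j}=\{G':\ S_n(\widehat f_n,f_{G'})\ge e^{(\kappa+1/i)\ell_n}\text{ for all }n\ge j\},\qquad i\ge1,\ j\ge3,$$

are closed.

Suppose that one of them has an interior point $G+\sigma$. Then it contains $\mathcal U(G+(1-\delta)\sigma,\delta\eta)$ for small $\delta>0$. The centre of this neighbourhood satisfies H1 with the same $E$, which contradicts Theorem 1. Hence every $\mathcal F_{i,j}$ is nowhere dense. The stated inequality holds outside their union, and Baire's theorem completes the proof. □

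**Proof of Proposition 1.** First, $T(f)\ne0$. Otherwise $\omega=f/p(\cdot\,;\mu_f)$, extended by $\omega(-1)=0$, would have zero second differences and so be proportional to $x+1$. The mean of $f$ would then be $\mu_f+\mu_f/(\mu_f+1)$, a contradiction.

Let $\widehat\mu$ be the sample mean, and put $y_n(x)=(x+1)\bar f_n(x+1)$ and $y(x)=(x+1)f(x+1)$. Since $\|y_n\|_2\le\widehat\mu$,

$$\|y_n/\widehat\mu-y/\mu_f\|_2\le\big(\|y_n-y\|_2+|\widehat\mu-\mu_f|\big)/\mu_f,$$

with the convention $0/0=0$. The error in the first term of $T$ has norm at most $|\widehat\mu-\mu_f|+\mu_f\|\bar f_n-f\|_2$. Finite variance therefore gives $\mathrm E\|T(\bar f_n)-T(f)\|_2^2=O(1/n)$.

The gain is a quadratic function of the coefficient of $T(\bar f_n)$ in $\widehat f_{n,h}$. Maximizing it over all real coefficients, and using $\mathrm E\bar f_n=f$, gives

$$\sup_{h>0}S_n(\widehat f_{n,h},f)\le\frac{n^2\{\mathrm E\langle\bar f_n-f,\,T(\bar f_n)-T(f)\rangle\}^2}{\mathrm E\|T(\bar f_n)\|_2^2}.$$

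The numerator is bounded by the Cauchy–Schwarz inequality, and the denominator tends to $\|T(f)\|_2^2>0$. Letting $h\downarrow0$ shows that the supremum is nonnegative. □

## References

BALABDAOUI, F., BESDZIEK, H. & WANG, Y. (2025). Parametric convergence rate of some nonparametric estimators in mixtures of power series distributions. arXiv:2508.00163.

BICKEL, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

EFRON, B. & MORRIS, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* **59**, 335–347.

HAN, Y., MARTÍNEZ LEÓN, U. & QIAN, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

HODGES, J.L. & LEHMANN, E.L. (1970). Deficiency. *Ann. Math. Statist.* **41**, 783–801.

HUDSON, H.M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* **6**, 473–484.

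JOHNSTONE, I.M. & MACGIBBON, K.B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20**, 807–831.

KOKONENDJI, C.C., MIZÈRE, D. & BALAKRISHNAN, N. (2008). Connections of the Poisson weight function to overdispersion and underdispersion. *J. Statist. Plann. Inference* **138**, 1287–1296.

KOKONENDJI, C.C., SENGA KIESSÉ, T. & BALAKRISHNAN, N. (2009). Semiparametric estimation for count data through weighted distributions. *J. Statist. Plann. Inference* **139**, 3625–3638.

LAMBERT, D. & TIERNEY, L. (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. *Ann. Statist.* **12**, 1388–1399.

LEVIT, B.YA. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25**, 552–568.

LINDSAY, B.G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722–740.

POLYANSKIY, Y. & WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

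RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

SENGA KIESSÉ, T. & MIZÈRE, D. (2013). Weighted Poisson and semiparametric kernel models applied to parasite growth. *Aust. N. Z. J. Stat.* **55**, 1–13.

STEIN, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

TIERNEY, L. & LAMBERT, D. (1984). Asymptotic efficiency of estimators of functionals of mixed distributions. *Ann. Statist.* **12**, 1380–1387.
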